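\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\ybs}{{\boldsymbol y}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ebb}{{\mathbb E}}
\newcommand{\Pbb}{{\mathbb P}}
\newcommand{\Rbb}{{\mathbb R}}
\newcommand{\Cbb}{{\mathbb C}}
\newcommand{\wf}{\widetilde f}
\DeclareMathOperator{\supp}{supp}

\newtheorem{atheorem}{Theorem}[section]
\newtheorem{aprop}{Proposition}[section]
\newtheorem{acorol}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\newtheorem{adef}{Definition}
\numberwithin{equation}{section}

\title[Stable uniform recovery of sparse Chebyshev expansions]{Stable uniform recovery of sparse Chebyshev expansions takes quasi-polynomially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
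We determine how many noisy snapshots are needed to recover a sparse, Hilbert-space valued Chebyshev expansion uniformly over the parameter domain when its support has no known structure. For $s$ terms involving at most $D$ parameters each, weighted compressed sensing uses about $s2^D$ samples.

Suppose the noise may be amplified by a factor $\Gamma$ between $s^{O(\log\log s)}$ and $2^D$. We prove that the optimal number of fixed sample points is $(D/\log\Gamma)^{\lfloor\log_2 2s\rfloor}$, up to a fixed power of $s$ and the logarithm of the size of the dictionary. The upper bound holds for all degrees and uses a non-convex decoder. The matching lower bound holds once degrees up to $2\sqrt\Gamma$ are allowed. Already for degree two in each variable, and even for adaptive randomized methods, the number of samples and the amplification cannot both be polynomial in $s$ and $D$.

As a consequence, nondecreasing weights depending on the number of active parameters give polynomial guarantees in the uniform norm if and only if they grow at least exponentially. We also obtain quasi-polynomial bounds for compressible expansions, and we classify the tensor powers of finite analytic systems on an interval into three complexity classes.
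\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a function of a parameter $\ybs\in\Ucal=[-1,1]^d$ with values in a Hilbert space, for instance the solution of a parametric PDE. We are given $m$ snapshots of $f$, each accurate to within $\varepsilon$, and look for an approximation which is valid for \emph{every} $\ybs$. We assume that $f$ is close to a sum of $s$ tensorized Chebyshev polynomials whose multi-indices are unknown. Two quantities measure the cost of a method: the number of snapshots, and the factor by which $\varepsilon$ is amplified.

The standard approach is the weighted compressed sensing of Rauhut and Ward~\cite{RW}, which Bouchot~\cite{Bouchot} extended to Hilbert-space valued functions. It charges $2^j$ units of sparsity for a term with $j$ active parameters. If each of the $s$ terms has at most $D$ active parameters, then \cite[Theorem 4.6]{Bouchot} uses $s2^D$ samples, up to logarithms, and amplifies the noise by $(s2^D)^{1/2}$ in the uniform norm. Factors exponential in $D$ also appear in sublinear-time methods~\cite{CIV}, and the dimension-free discretization of the uniform norm in~\cite{BKSVZ} has a constant exponential in the total degree. Lower sets~\cite{CDTW} avoid the difficulty by forcing $D\le\log_2s$. How much a better choice of points can gain for unknown supports is raised, and left largely open, in~\cite{ACDM}.

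There are reasons to hope that the weights are an artifact. For a known support, $2s$ points give the amplification $O(\sqrt s)$~\cite{KPUU}. For unknown supports, the problem is polynomial for trigonometric and multilinear expansions~\cite{FR,DMVV}. With exact data, $2s$ values determine a sum of $s$ monomials~\cite{BT}.

This paper shows that the true cost is neither polynomial nor exponential. The factor $2^D$ can be replaced by roughly $(D/\log s)^{\log_2s}$, and no method does substantially better.

Two lines of work outside approximation theory are closest to ours. Over the field with two elements, testing whether an $s$-sparse polynomial vanishes takes about $\binom d{\log_2s}$ evaluations~\cite{CDGK,RB}. Our first hard example and our anchored grids are real analogues of the constructions used there. Over the reals the main difficulty is stability: one has to bound a sparse array by its marginals of order $\log_2 s$. This question arises in population recovery, where halving arguments of Wigderson and Yehudayoff~\cite{WY} and of Lovett and Zhang~\cite{LZ} lose factors $s^{O(\log s)}$ and $s\Delta^{\log_2s}$ respectively, $\Delta$ being the diameter of the support; see also~\cite{DST}, and~\cite{GMPST} for short inclusion--exclusion formulas. Such a loss can be as large as the quantity we want to determine. We reduce it to $s^{O(\log\log s)}$, independently of the dimension.

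Section~\ref{sec:model} introduces the signal model and three examples. Section~\ref{sec:recovery} reduces recovery to a norming property and proves the inequalities for marginals. Section~\ref{sec:sets} constructs norming sets and shows their limits. Section~\ref{sec:application} draws the consequences for parametric functions: the optimal number of snapshots, the necessity of exponential weights, compressible expansions, and other bases. The central result is Theorem~\ref{thm:main}, which contains the following statement.

\begin{atheorem}
Consider the $N$ tensorized Chebyshev polynomials in $d$ variables with degree at most $n$ in each variable and at most $D\le d$ active variables. For $s\ge2$, let $M$ be the least size of a set $Y\subset\Ucal$ such that $\|g\|_\infty\le\Gamma\max_Y|g|$ for every combination $g$ of $s$ of them. Put $k=\lfloor\log_2s\rfloor$. There is a threshold $\Gamma_0\le s^{C\log\log(4s)}$ such that, for $\Gamma_0\le\Gamma\le2^D$,
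\[
s^{-4}\Big(\frac D{\log_2\Gamma}\Big)^k\le M\le Cs^7\Big(\frac D{\log_2\Gamma}\Big)^k\ln N .
\]
The upper bound holds for every $n\ge1$ and the lower bound for $n\ge2\sqrt\Gamma$. For every $n\ge2$ and $\Gamma\ge1$ one has $M\ge\Gamma^{-2}\binom Dk$.
\end{atheorem}

With $2s$ in place of $s$, the property required of $Y$ is equivalent, up to a factor $2$ in $\Gamma$, to uniform recovery of all $s$-sparse functions with amplification $\Gamma$. All results concern the number of samples. We make no claim about the running time of the decoder.

\section{Unweighted sparsity and uniform errors}\label{sec:model}
This section fixes the notation and presents the expansions behind our lower bounds. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $[t]=\{1,\dots,t\}$.

\subsection{Signal model}
Write $y_j=\cos\theta_j$ with $\theta_j\in[0,\pi]$. We normalize the Chebyshev polynomials in the uniform norm,
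\[
\phi_\nu(\ybs)=\prod_{j=1}^d\cos(\nu_j\theta_j).
\]
Let $\eta$ be the arcsine measure on $[-1,1]$ and $\|\nu\|_0$ the number of nonzero entries of $\nu$. The functions $2^{\|\nu\|_0/2}\phi_\nu$ are orthonormal for $\eta^{\otimes d}$. For $1\le D\le d$ and $n\ge1$ we set
\[
\Lambda=\Lambda(d,D,n)=\{\nu\in\{0,\dots,n\}^d:\|\nu\|_0\le D\},\qquad N=|\Lambda|,
\]
so that $2^D\le N\le(1+dn)^D$.

\begin{adef}
Let $\Xcal$ be a real Hilbert space. A function $z=\sum_{\nu\in\Lambda}z_\nu\phi_\nu$ with $z_\nu\in\Xcal$ is \emph{$s$-sparse} if at most $s$ of the blocks $z_\nu$ are nonzero. For bounded $f:\Ucal\to\Xcal$ we write $\|f\|_\infty=\sup_{\ybs}\|f(\ybs)\|_\Xcal$, and $\sigma_s(f)_\infty$ is the infimum of $\|f-z\|_\infty$ over all $s$-sparse $z$.
\end{adef}

For an array $a$ indexed by $\{0,\dots,n\}^d$ and a set $J\subset[d]$, the \emph{marginal} $\pi_Ja$ is
\[
(\pi_Ja)_\kappa=\sum_{\nu:\ \nu|_J=\kappa}a_\nu,\qquad\kappa\in\{0,\dots,n\}^J .
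\]
It is the coefficient array of $\sum a_\nu\phi_\nu$ after setting $y_j=1$ for all $j\notin J$. Taking a marginal increases neither the size of the support nor $\sum|a_\nu|^p$, for $0<p\le1$.

Finally, for $s\ge2$ and $\Delta\ge0$, let
\begin{equation}\label{eq:r}
r(s,\Delta)=\min\big\{r\in\{1,2,\dots\}:\ \min\{\Delta,s\}\le2^{2^r}\ln s\big\}.
\end{equation}
This number is both $O(\log\log(4s))$ and $O(\log\log(4+\Delta/\ln s))$.

\subsection{Three examples of sparse expansions}\label{sec:examples}
Recall that $\sin^2\theta=(1-\cos2\theta)/2$, and assume $n\ge2$.
\begin{enumerate}
\item For $1\le k\le D$, let $J$ be a uniformly random $k$-subset of $[D]$ and
\[
g_1=\prod_{j\in J}\sin^2\theta_j\prod_{j\in[D]\setminus J}\cos\theta_j .
\]
\item With the same $J$ and independent uniform $\nu_j\in[n]$, let
\[
g_2=\prod_{j\in J}\sin^2\theta_j\prod_{j\in[D]\setminus J}\cos(\nu_j\theta_j).
\]
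\item For an integer $1\le L\le D/2$, let $J$ contain one independent uniformly random element of each pair $\{2i-1,2i\}$, $i\in[L]$, and
\[
g_3=\Big(\frac1L\sum_{j\in J}\sin^2\theta_j\Big)\prod_{j\in[2L]\setminus J}\cos\theta_j .
\]
\end{enumerate}
The functions $g_1,g_2$ are $2^k$-sparse and $g_3$ is $(L+1)$-sparse. All three have uniform norm $1$, attained at $\theta_j=\pi/2$ for $j\in J$ and $\theta_j=0$ otherwise.

\section{Recovery guarantees}\label{sec:recovery}
We first identify the property of a point set which governs uniform recovery, and then prove the inequalities used to verify it.

\begin{adef}
A finite set $Y\subset\Ucal$ is \emph{$(s,\Gamma)$-norming} if $\|g\|_\infty\le\Gamma\max_{\ybs\in Y}|g(\ybs)|$ for every real-valued $s$-sparse $g$. The least size of such a set is $M(s,\Gamma)$, which is infinite if there is none.
\end{adef}

\begin{aprop}\label{prop:recovery}
Let $Y$ be $(2s,\Gamma)$-norming, let $f:\Ucal\to\Xcal$ be bounded, and let $\|b_\ybs-f(\ybs)\|_\Xcal\le\varepsilon$ for $\ybs\in Y$. Let $\wf$ minimize $\max_{\ybs\in Y}\|z(\ybs)-b_\ybs\|_\Xcal$ among $s$-sparse $z$. Then
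\begin{equation}\label{eq:recovery}
\|f-\wf\|_\infty\le(2\Gamma+1)\sigma_s(f)_\infty+2\Gamma\varepsilon .
\end{equation}
Conversely, suppose that for each $\varepsilon>0$ some decoder recovers every real $s$-sparse function from $\varepsilon$-accurate data on $Y$ with uniform error at most $\Gamma\varepsilon$. Then $Y$ is $(2s,\Gamma)$-norming.
\end{aprop}

\begin{proof}
A minimizer exists, since there are finitely many supports and the blocks may be projected onto the span of the data. Let $z$ be $s$-sparse. By minimality, $\|z-\wf\|_\Xcal\le2(\|f-z\|_\infty+\varepsilon)$ on $Y$. The norming property, applied to $\langle z-\wf,x\rangle$ for all unit vectors $x$, gives $\|z-\wf\|_\infty\le2\Gamma(\|f-z\|_\infty+\varepsilon)$. This implies~\eqref{eq:recovery}.

For the converse, write a $2s$-sparse $g$ as a difference $f_1-f_2$ of $s$-sparse functions. For any $\varepsilon>\frac12\max_Y|g|$, the values of $(f_1+f_2)/2$ are admissible data for both. Hence $\|g\|_\infty\le2\Gamma\varepsilon$.
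\end{proof}

The next two theorems state that a sparse or compressible array is visible in a marginal of small order. The arrays may be complex.

\begin{atheorem}\label{thm:marginal}
Let $s\ge2$. Let $a$ have at most $s$ nonzero entries, and suppose that any two indices in its support differ in at most $\Delta$ coordinates. Then
\[
\|a\|_\infty\le s^{4r(s,\Delta)+1}\max_{|J|\le\log_2s}\|\pi_Ja\|_\infty .
\]
\end{atheorem}

\begin{atheorem}\label{thm:marginalp}
For $0<p<1$ put
\[
\beta(p)=1+\frac{\ln\big(2/(1-\sqrt p)\big)}{\ln(1/\sqrt p)} .
\]
There is a constant $C_p$ with the following property. If $0<\varepsilon\le1/2$, $\sum|a_\nu|^p\le1$, $\|a\|_1\ge\varepsilon$ and $t\ge C_p\ln^{\beta(p)}(1/\varepsilon)$, then $\|\pi_Ja\|_\infty\ge e^{-t}$ for some $J$ with $|J|\le t$.
\end{atheorem}

Both follow by iterating one lemma. A \emph{subcube} of $\{0,1\}^t$ is obtained by fixing some coordinates, and we write $h(Q)=\sum_{x\in Q}h(x)$.

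\begin{alemma}\label{lem:key}
Let $h:\{0,1\}^t\to\Cbb$ with $h(z)\ne0$, and suppose that $\supp h$ lies within Hamming distance $\Delta$ of $z$. Let $w\ge0$ be a function on $\{0,1\}^t$ of total mass at most $1$. Let $K>0$, $0<\alpha<1$ and
\[
A=\min\{e^{t/K},\ |\supp h|\,e^{\Delta/K}\}.
\]
Then there are integers $u,v\ge0$ and a subcube $Q$ fixing $u+v$ coordinates such that
\[
|h(Q)|\ge\frac{|h(z)|}{AK^u}\qquad\text{and}\qquad w(Q)\le\alpha^u(1-\alpha)^v .
\]
\end{alemma}

\begin{proof}
After flipping coordinates we may assume $z=0$. For disjoint $I,Z\subset[t]$, let $Q(I,Z)$ be the subcube on which $x_j=1$ for $j\in I$ and $x_j=0$ for $j\in Z$. We construct families $\mathcal T_i$ of pairs of disjoint subsets of $[i]$, in which different pairs have different sets $I$, such that
\begin{equation}\label{eq:identity}
\prod_{j\le i}(1-x_j)=\sum_{(I,Z)\in\mathcal T_i}(-1)^{|I|}\mathbf 1_{Q(I,Z)}(x),\qquad w(Q(I,Z))\le\alpha^{|I|}(1-\alpha)^{|Z|}.
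\end{equation}
Start from $\mathcal T_0=\{(\emptyset,\emptyset)\}$. To pass from $i-1$ to $i$, multiply each term $\mathbf 1_Q$, $Q=Q(I,Z)$, by $1-x_i$ in one of two ways.
\begin{itemize}
\item If $w(Q\cap\{x_i=1\})\ge\alpha w(Q)$, replace $(I,Z)$ by $(I,Z\cup\{i\})$.
\item Otherwise expand the product, which replaces $(I,Z)$ by $(I,Z)$ and $(I\cup\{i\},Z)$.
\end{itemize}
Both operations preserve~\eqref{eq:identity}, and the sets $I$ remain distinct.

For $i=t$ we obtain $h(0)=\sum_{\mathcal T_t}(-1)^{|I|}h(Q(I,Z))$. Keep only the nonzero terms. For each of them, $I$ is contained in $\{j:x_j=1\}$ for some $x\in\supp h$. Since the sets $I$ are distinct, the sum of $K^{-|I|}$ over these terms is at most
\[
\min\{(1+1/K)^t,\ |\supp h|(1+1/K)^\Delta\}\le A .
\]
Hence one of them satisfies $|h(Q(I,Z))|\ge|h(0)|K^{-|I|}/A$. Take $u=|I|$ and $v=|Z|$.
\end{proof}

In the next two proofs we fix $\nu$ with $|a_\nu|=\|a\|_\infty>0$ and define, for $x\in\{0,1\}^d$,
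\[
h(x)=\sum\{a_\mu:\ \mu_j\ne\nu_j\text{ exactly when }x_j=1\}.
\]
Then $h(0)=a_\nu$, $|\supp h|\le|\supp a|$ and $\sum|h(x)|^p\le\sum|a_\mu|^p$. If a subcube $Q$ fixes the coordinates in $J$, then $h(Q)$ is a sum of entries of $\pi_Ja$, so
\begin{equation}\label{eq:binary}
|h(Q)|\le\|\pi_Ja\|_1 .
\end{equation}
Moreover $h(Q)$ is a single value of the marginal $\pi_Jh$, and subcube sums of $\pi_Jh$ are subcube sums of $h$. This allows the lemma to be iterated.

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Let $K\ge4$, and let $h'$ be a marginal of $h$ whose support lies within distance $K\ln s$ of a point $z$ with $h'(z)\neq0$. Apply Lemma~\ref{lem:key} to $h'$, with $\alpha=K^{-1/2}$ and with $w=1/s$ on $\supp h'$ and $w=0$ elsewhere. Here $A\le s^2$. The resulting subcube meets $\supp h'$, so
\begin{equation}\label{eq:uv}
\alpha^u(1-\alpha)^v\ge1/s .
\end{equation}
Thus $K^u\le s^2$. Since $\ln(1/\alpha)\ge\alpha$ and $-\ln(1-\alpha)\ge\alpha$, we conclude that
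\[
|h'(Q)|\ge s^{-4}|h'(z)|\qquad\text{and}\qquad u+v\le\sqrt K\ln s .
\]
The marginal on the coordinates fixed by $Q$ therefore satisfies the same hypothesis with $\sqrt K$ in place of $K$, at the point given by $Q$.

To start, let $J_0$ contain one nonzero coordinate of each point of $\supp h\setminus\{0\}$. Then $\pi_{J_0}h$ equals $a_\nu$ at $0$, and its support lies within distance $\min\{\Delta,s\}$ of $0$. Put $r=r(s,\Delta)$ and perform the step above for $K=2^{2^r},2^{2^{r-1}},\dots,4$. In the last step $\alpha=1/2$, and~\eqref{eq:uv} gives $u+v\le\log_2s$. We have found a subcube with $|h(Q)|\ge s^{-4r}|a_\nu|$ which fixes at most $\log_2s$ coordinates. Now use~\eqref{eq:binary} and $\|\pi_Ja\|_1\le s\|\pi_Ja\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginalp}]
Put $\lambda=\sqrt p$ and $\rho=2/(1-\lambda)$. Let $H(K,\ell)$ be the statement that some subcube fixing at most $K\ell$ coordinates has $|h(Q)|\ge e^{-\ell}$. We claim that
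\begin{equation}\label{eq:step}
H(K,\ell)\Longrightarrow H(K^\lambda,\rho\ell)\qquad\text{for }K\ge e .
\end{equation}
Apply Lemma~\ref{lem:key} to the corresponding marginal $h'$, with $w=|h'|^p$ and $\alpha=K^{-\lambda}$. Here $A\le e^\ell$, so the new subcube satisfies
\[
e^{-2\ell}K^{-u}\le|h'(Q)|\le w(Q)^{1/p}\le K^{-u/\lambda}e^{-\alpha v/p}.
\]
It follows that $u\ln K\le\rho\lambda\ell$ and $v\le2\ell K^\lambda$. As $2+\rho\lambda=\rho$, we get $|h'(Q)|\ge e^{-\rho\ell}$ and $u+v\le K^\lambda\rho\ell$. This is~\eqref{eq:step}.

Since $\|a\|_1\le\|a\|_\infty^{1-p}$, we have $|h(0)|\ge\varepsilon_1:=\varepsilon^{1/(1-p)}$. Put $\tau=(\varepsilon_1/2)^{1/(1-p)}\le1/4$. The values of $|h|$ below $\tau$ sum to at most $\tau^{1-p}=\varepsilon_1/2$, and there are at most $1/\tau$ other values. Fixing at most $1/\tau$ coordinates to $0$ excludes all of those except $h(0)$. Hence $H(e^{\ell_0},\ell_0)$ holds with $\ell_0=\ln(1/\tau)$, and $1\le\ell_0\le C_p\ln(1/\varepsilon)$.

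Iterate~\eqref{eq:step} up to the first $i$ with $\lambda^i\ell_0<1$. We obtain $H(e,\ell)$ with $\ell=\rho^i\ell_0\le\rho\ell_0^{\beta(p)}$. By~\eqref{eq:binary}, some $J$ with $|J|\le e\ell$ satisfies $\|\pi_Ja\|_\infty^{1-p}\ge\|\pi_Ja\|_1\ge e^{-\ell}$.
\end{proof}

\section{Norming sets and their limits}\label{sec:sets}
We give two constructions of sample points, followed by lower bounds for all methods. In the first two subsections $s\ge2$, $k=\lfloor\log_2s\rfloor$ and $r=r(s,2D)$. Any two elements of $\Lambda$ differ in at most $2D$ coordinates.

\subsection{Anchored grids}
Let $Y_t$ be the set of points with at most $t$ coordinates different from $1$, each of these being a zero of the univariate Chebyshev polynomial of degree $n+1$. Then $|Y_t|\le(1+d(n+1))^t$. Let $g=\sum a_\nu\phi_\nu$ and $|J|\le t$. By Gauss quadrature, $(\pi_Ja)_\kappa$ is $2^{\|\kappa\|_0}$ times the average of $g\phi_\kappa$ over the part of $Y_t$ belonging to $J$. Hence
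\begin{equation}\label{eq:gauss}
\max_{|J|\le t}\|\pi_Ja\|_\infty\le2^t\max_{Y_t}|g| .
\end{equation}
As $\|g\|_\infty\le s\|a\|_\infty$ for $s$-sparse $g$, Theorem~\ref{thm:marginal} gives the following.

\begin{aprop}\label{prop:grid}
The set $Y_k$ is $(s,s^{4r+3})$-norming.
\end{aprop}

\subsection{Random points}
To replace $d$ by $D$, and to trade samples against amplification, we draw points from
\[
\mu_q=\big((1-q)\delta_1+q\eta\big)^{\otimes d}.
\]

\begin{atheorem}\label{thm:random}
Let $1/D\le q\le1$, $0<\gamma<1$ and $\Gamma_q=s^{4r+3}4^{qD}$. If
\[
m\ge Cs^5q^{-k}\ln(N/\gamma),
\]
then $m$ independent points drawn from $\mu_q$ are $(s,\Gamma_q)$-norming with probability at least $1-\gamma$.
\end{atheorem}

\begin{proof}
We first show that every nonzero real $s$-sparse $g=\sum_{\mu\in S}a_\mu\phi_\mu$ satisfies
\begin{equation}\label{eq:smallball}
\mu_q\big(|g|\ge\|g\|_\infty/\Gamma_q\big)\ge\delta:=\frac{q^k}{6s^3}.
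\end{equation}
Normalize so that $|a_\nu|=\|a\|_\infty=1$, and put $W=s^{4r+1}$. Call a set $\{\mu\in S:\mu|_J=\kappa\}$ with $|J|\le k$ a cell. Theorem~\ref{thm:marginal} gives $|c_\nu|\le W\max_Q|\langle c,\mathbf 1_Q\rangle|$ for all $c\in\Rbb^S$, where $Q$ runs over the cells. By separation, $e_\nu/W$ lies in the convex hull of the vectors $\pm\mathbf 1_Q$. By Carath\'eodory's theorem, $s+1$ cells $Q_0,\dots,Q_s$ suffice. Taking $c_\mu=a_\mu\phi_\mu(\ybs)$, we obtain
\[
|\phi_\nu(\ybs)|\le W\max_{0\le i\le s}\Big|\sum_{\mu\in Q_i}a_\mu\phi_\mu(\ybs)\Big|\qquad\text{for all }\ybs,
\]
with cells that do not depend on $\ybs$.

Under $\mu_q$, the nonnegative variable $-\ln|\phi_\nu|$ has mean $q\|\nu\|_0\ln2$. By Markov's inequality, $|\phi_\nu|\ge4^{-qD}$ with probability at least $1/2$. Thus for one fixed cell, given by $(J,\kappa)$, the sum above has modulus at least $\tau:=4^{-qD}/W$ with probability at least $1/(2s+2)$. This sum has the form $\phi_\kappa(\ybs_J)F(\ybs_{J^c})$, and $|\phi_\kappa|\le1$. Therefore $\mu_q(|F|\ge\tau)\ge1/(2s+2)$.

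Fix $\ybs_{J^c}$ with $|F|\ge\tau$. As a function of $\ybs_J$, $g$ is an expansion $G$ with at most $s$ terms, one of whose coefficients is $F(\ybs_{J^c})$. Let $c$ be its coefficient vector. Since $2^{|J|}\le s$, the norm of $G$ in $L^2(\eta^{\otimes J})$ satisfies
\[
\|G\|_2^2\ge\|c\|_2^2/s\ge\tau^2/s\qquad\text{and}\qquad\|G\|_\infty^2\le s\|c\|_2^2\le s^2\|G\|_2^2 .
\]
Hence $G^2\ge\|G\|_2^2/2\ge\tau^2/s^2$ on a set of $\eta^{\otimes J}$-measure at least $1/(2s^2)$. The law of $\ybs_J$ dominates $q^k\eta^{\otimes J}$, so
\[
\mu_q(|g|\ge\tau/s)\ge\frac{q^k}{4s^2(s+1)}\ge\delta .
\]
As $\|g\|_\infty\le s$, this proves~\eqref{eq:smallball}.

To treat all $g$ at once we use the $\epsilon$-net theorem~\cite{BEHW}. If a well-behaved family of sets, for instance a semialgebraic one, has at most $\Pi$ traces on any $2m$ points, and $m\ge8/\delta$, then $m$ independent points meet all its members of measure at least $\delta$, except with probability at most $2\Pi\,2^{-\delta m/2}$.

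Consider the sets $\{|g|\ge1\}$ with $g$ being $s$-sparse. For a fixed support, the sets $\{g\ge1\}$ have VC dimension at most $s$, and so do the sets $\{g\le-1\}$. Sauer's lemma gives $\Pi\le N^s(2m+1)^{2s}$. Since $k\ln(1/q)\le s\ln N$, our assumption on $m$ makes the failure probability at most $\gamma$. Apply this to all $g$ with $\|g\|_\infty=\Gamma_q$.
\end{proof}

\subsection{Lower bounds}
The examples of Section~\ref{sec:examples} are unlikely to be noticed at any given point.

\begin{aprop}\label{prop:hidden}
For every $\ybs\in\Ucal$ and $0<\tau\le1$,
\begin{align}
\Pbb(|g_1(\ybs)|\ge\tau)&\le\tau^{-2}\binom Dk^{-1},\label{eq:g1}\\
\Pbb(|g_2(\ybs)|\ge\tau)&\le\Big(\frac{4k+5\log_2(1/\tau)}D\Big)^k&&\text{if }n\ge2/\sqrt\tau,\label{eq:g2}\\
\Pbb(|g_3(\ybs)|\ge\tau)&\le(2/3)^{L\tau}&&\text{if }L\tau\ge4.\label{eq:g3}
\end{align}
\end{aprop}

\begin{proof}
The sum of $g_1(\ybs)^2$ over all $J$ is at most $\prod_{j\le D}(\sin^4\theta_j+\cos^2\theta_j)\le1$. Markov's inequality gives~\eqref{eq:g1}.

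For~\eqref{eq:g2}, call $j\in[D]$ interior if $\sin^2\theta_j\ge\tau$, and let $B$ be the number of such $j$. For interior $j$,
\[
\Ebb\cos^2(\nu_j\theta_j)=\frac12+\frac{\sin(n\theta_j)\cos((n+1)\theta_j)}{2n\sin\theta_j}\le\frac34 .
\]
If $|g_2(\ybs)|\ge\tau$, then every element of $J$ is interior. Conditioning on $J$, we find
\[
\Pbb(|g_2(\ybs)|\ge\tau)\le(B/D)^k\min\{1,\tau^{-2}(3/4)^{B-k}\}.
\]
Put $B_0=4k+5\log_2(1/\tau)$. Then $\tau^{-2}(3/4)^{B_0-k}\le1$, and $B^k(3/4)^B$ decreases for $B\ge4k$. The right-hand side is therefore at most $(B_0/D)^k$ for every $B$.

For~\eqref{eq:g3}, let $U$ and $V$ be the sums of $\sin^2\theta_j$ over $J$ and over $[2L]\setminus J$. Then $|g_3|\le(U/L)e^{-V/2}$. So $|g_3|\ge\tau$ implies $U\ge L\tau+2V$, and hence $(3/2)^U2^{-V}\ge(3/2)^{L\tau}$. The expectation of $(3/2)^U2^{-V}$ is a product of $L$ factors of the form
\[
\tfrac12\big((3/2)^x2^{-x'}+(3/2)^{x'}2^{-x}\big),\qquad(x,x')\in[0,1]^2 .
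\]
This function is convex and at most $1$ at the four corners. Markov's inequality concludes the proof.
\end{proof}

\begin{aprop}\label{prop:lower}
Let $g$ be a random $s$-sparse function with finitely many realizations, all with $\|g\|_\infty=1$. Suppose that $\Pbb(|g(\ybs)|\ge\tau)\le\delta$ for every $\ybs$. Then $M(s,1/\tau)\ge1/\delta$.

Moreover, consider an adaptive randomized method using at most $m$ evaluations with errors at most $\tau$. If it recovers each realization of $\pm g$ with uniform error less than $1$ and probability at least $3/4$, whatever the errors, then $m\ge1/(2\delta)$.
\end{aprop}

\begin{proof}
For each realization of $g$, a norming set contains a point where $|g|\ge\tau$. The union bound gives the first claim.

For the second, let an evaluation return $0$ whenever the true value has modulus below $\tau$, and the true value otherwise. Fix the random choices of the method and consider the points it queries when all answers are $0$. With probability at least $1-m\delta$, we have $|g|<\tau$ at all of them. The method then gives the same output for $g$ and $-g$, and fails for one of the two. Averaging yields $(1-m\delta)/2\le1/4$.
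\end{proof}

\section{Application: Uniform approximation of parametric functions}\label{sec:application}

\subsection{Main result: The optimal number of snapshots}

\begin{atheorem}\label{thm:main}
Let $\Lambda=\Lambda(d,D,n)$, $s\ge2$, $k=\lfloor\log_2s\rfloor$ and $\Gamma_0=s^{8r(s,2D)+6}$.
\begin{enumerate}
\item If $\Gamma_0\le\Gamma\le2^D$, then $M(s,\Gamma)\le Cs^7(D/\log_2\Gamma)^k\ln N$.
\item If $s\le\Gamma\le2^D$ and $n\ge2\sqrt\Gamma$, then $M(s,\Gamma)\ge s^{-4}(D/\log_2\Gamma)^k$.
\item If $n\ge2$ and $\Gamma\ge1$, then $M(s,\Gamma)\ge\Gamma^{-2}\binom Dk$.
\item If $n\ge2$, $L=\lfloor\min\{s,D\}/2\rfloor$ and $1\le\Gamma\le L/4$, then $M(s,\Gamma)\ge(3/2)^{L/\Gamma}$.
\end{enumerate}
\end{atheorem}

\begin{proof}
For (1), apply Theorem~\ref{thm:random} with $\gamma=1/2$ and $q=\log_2\Gamma/(4D)\in[1/D,1]$. Then $\Gamma_q=\sqrt{\Gamma_0\Gamma}\le\Gamma$, and $4^k\le s^2$. Statements (2), (3) and (4) follow from Proposition~\ref{prop:lower} with $\tau=1/\Gamma$, combined with~\eqref{eq:g2}, \eqref{eq:g1} and~\eqref{eq:g3} respectively. In (2) we use $k\le\log_2\Gamma$ and $9^k\le s^4$. Statement (3) is trivial if $k>D$.
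\end{proof}

\underline{Notes:}
\begin{itemize}
\item By Proposition~\ref{prop:recovery}, the set from (1) with $2s$ in place of $s$ gives~\eqref{eq:recovery} for all Hilbert-space valued functions at once. The decoder does not need to know $\varepsilon$, which for a parametric PDE is the error of the solver.
\item The bounds match to first order in the exponent for every $n\ge2$. Indeed $\ln\Gamma_0=o(k\ln(D/k))$ as $D/k\to\infty$, so (1) and (3) give
\[
(D/k)^{(1-o(1))k}\le M(s,\Gamma_0)\le(D/k)^{(1+o(1))k}\ln N .
\]
\item Fix $s$, $n\ge2$ and $\Gamma\ge s^{4r(s,s)+3}$, and let $D=d\to\infty$. Then (3) and Proposition~\ref{prop:grid} give the exact order $M(s,\Gamma)\asymp d^{\lfloor\log_2s\rfloor}$.
\item Adaptivity does not restore polynomial complexity. Let $n\ge2$, and suppose that a method recovers $s$-sparse functions with amplification $\Gamma\ge1$ and probability $3/4$. By Proposition~\ref{prop:lower} with $\tau=1/(2\Gamma)$, it uses at least $\binom Dk/(8\Gamma^2)$ evaluations.
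\item By (4), the amplification $O(\sqrt s)$ available for known supports costs $e^{c\sqrt d}$ points when $s=D=d$ is large and $n\ge2$.
\end{itemize}

\subsection{Exponential weights are necessary}
Let $\omega(0)\le\omega(1)\le\dots$ be weights with $\omega(0)\ge1$. As in~\cite{RW,Bouchot}, an expansion with support $S$ has \emph{weighted sparsity} $\sum_{\nu\in S}\omega(\|\nu\|_0)^2$. The smallest weights allowed in those papers are $\omega(j)=2^{j/2}$.

\begin{acorol}\label{cor:weights}
The following are equivalent.
\begin{enumerate}
\item There is a constant $C$ such that for all integers $s,d,n\ge2$ some set of at most $(sdn)^C$ points is norming, with constant $(sdn)^C$, for all expansions over $\{0,\dots,n\}^d$ of weighted sparsity at most $s$.
\item There are $c>0$ and $\vartheta>1$ such that $\omega(j)\ge c\vartheta^j$ for all $j$.
\end{enumerate}
\end{acorol}

\begin{proof}
Under (2), such an expansion has at most $s$ terms, each with $O(\ln s)$ active variables. Theorem~\ref{thm:random} with $q=1$ gives (1).

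Assume (1). Take $n=2$, $D=d$ large and $k=\lfloor2^{-6C}d\rfloor$. The function $g_1$ has weighted sparsity at most $s=\lceil2^k\omega(d)^2\rceil$. By~\eqref{eq:g1} and the union bound, $(2sd)^{3C}\ge\binom dk\ge2^{6Ck}$. Hence $2sd\ge4^k$ and $\omega(d)^2\ge2^k/(4d)$, which gives (2).
\end{proof}

\subsection{Compressible expansions}
For $0<p<1$, consider the class
\[
\Acal^p=\Big\{f=\sum_{\nu\in\{0,\dots,n\}^d}f_\nu\phi_\nu:\ \sum_\nu\|f_\nu\|_\Xcal^p\le1\Big\}.
\]
Stechkin's inequality gives $\sigma_s(f)_\infty\le s^{1-1/p}$ on $\Acal^p$ in every dimension. In~\cite{Bouchot} this rate is obtained from samples, up to logarithms, when the summands carry the additional factors $2^{(1-p)\|\nu\|_0}$. Without those factors the rate cannot be attained stably, but the cost remains quasi-polynomial.

\begin{atheorem}\label{thm:compressible}
Let $0<p<1$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
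\item Let $t=\lceil C_p\ln^{\beta(p)}(1/\varepsilon)\rceil$, with $C_p$ large enough. Let $f\in\Acal^p$ be sampled on $Y_t$, which has at most $(1+d(n+1))^t$ points, with errors at most $6^{-t}$. Then every $\wf\in\Acal^p$ which fits the data to within $6^{-t}$ satisfies $\|f-\wf\|_\infty\le\varepsilon$.
\item Let $n\ge2$, $\Xcal=\Rbb$, $0<\tau\le1$ and $k=\lfloor\frac p{1-p}\log_2\frac1{2\varepsilon}\rfloor\in[d]$. Suppose that an adaptive randomized method recovers each $f\in\Acal^p$ to uniform accuracy $\varepsilon$ with probability at least $3/4$, from at most $m$ evaluations with errors at most $\tau$. Then $m\ge\frac12\tau^2\binom dk$.
\end{enumerate}
\end{atheorem}

\begin{proof}
(1) For a unit vector $x\in\Xcal$, the function $g=2^{-1/p}\langle f-\wf,x\rangle$ has coefficients with $\sum|a_\nu|^p\le1$, and $|g|\le6^{-t}$ on $Y_t$. By~\eqref{eq:gauss}, $\|\pi_Ja\|_\infty\le3^{-t}<e^{-t}$ whenever $|J|\le t$. Theorem~\ref{thm:marginalp}, with $2^{-1/p}\varepsilon$ in place of $\varepsilon$, yields $\|g\|_\infty\le\|a\|_1<2^{-1/p}\varepsilon$.

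(2) The functions $\pm2\varepsilon g_1$, with $D=d$, have $2^k$ coefficients of modulus $2\varepsilon2^{-k}$. They belong to $\Acal^p$ by the choice of $k$. Rescale, and apply Proposition~\ref{prop:lower} with~\eqref{eq:g1}.
\end{proof}

Thus the power of $d$ required for accuracy $\varepsilon$ lies between constant multiples of $\ln(1/\varepsilon)$ and $\ln^{\beta(p)}(1/\varepsilon)$ for small $\varepsilon$, and $\beta(p)\to1$ as $p\to0$. In particular $m$ and $1/\tau$ cannot both be polynomial in $d$ and $1/\varepsilon$.

\subsection{Other tensorized systems}
Let $\psi_0,\dots,\psi_n$, with $n\ge1$, be linearly independent complex-valued functions which are real-analytic near a compact interval $X$, normalized by $\max_X|\psi_i|=1$. Define $M(s,\Gamma)$ as before, for complex combinations of $s$ of the products $\psi_\nu=\psi_{\nu_1}\otimes\dots\otimes\psi_{\nu_d}$ on $X^d$. The combined cost of samples and amplification is
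\[
\mathcal C(s,d)=\inf_{\Gamma\ge1}\Gamma M(s,\Gamma).
\]
It is governed by the set of common peaks, $P=\{x\in X:|\psi_i(x)|=1\text{ for all }i\}$.

\begin{atheorem}\label{thm:trichotomy}
There are constants $c,C>0$, depending only on $\psi_0,\dots,\psi_n$, such that the following holds for $s\ge C$ and $d\ge C\ln s$.
\begin{enumerate}
\item If the $\psi_i$ are linearly independent on $P$, then $\mathcal C(s,d)\le s^Cd$.
\item If $P\ne\emptyset$ and the $\psi_i$ are linearly dependent on $P$, then
\[
(d/\ln s)^{c\ln s}\le\mathcal C(s,d)\le(d/\ln s)^{C\ln s}.
\]
\item If $P=\emptyset$, then $e^{cd}\le\mathcal C(s,d)\le e^{Cd}$.
\end{enumerate}
\end{atheorem}

The proof is in Appendix~\ref{app:trichotomy}. Complex exponentials and the multilinear system $\{1,y\}$ belong to the first class. For real polynomials on $[-1,1]$ with $\deg\psi_i=i$, the set $P$ is contained in $\{-1,1\}$. Hence no such basis with $n\ge2$ has polynomial cost. The Chebyshev, Legendre and monomial bases with $n\ge2$ all belong to the second class.

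\section{Final remarks}
Two questions remain open. The first is whether the loss in Theorem~\ref{thm:marginal} can be made a fixed power of $s$. This would lower the threshold $\Gamma_0$ to a polynomial. By Theorem~\ref{thm:main}(4), the threshold cannot be much smaller than $\min\{s,D\}$ in general.

The second concerns computation. The decoders in Proposition~\ref{prop:recovery} and Theorem~\ref{thm:compressible} are non-convex. We do not know whether the same guarantees can be met in time polynomial in $d$, $n$ and the number of samples.

\appendix
\section{Proof of Theorem~\ref{thm:trichotomy}}\label{app:trichotomy}
Constants here depend on the system. Put $R=\frac1{n+1}\sum_i|\psi_i|^2\le1$, so that $P=\{R=1\}$. Choose a set $X_0\subset X$ of $n+1$ points on which the $\psi_i$ are linearly independent. By tensorization, the coefficients of an expansion $g$ in $t$ variables have $\ell^1$ norm at most $C^t\max_{X_0^t}|g|$.

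\subsection{The exponential case}
The grid $X_0^d$ gives the upper bound. For uniformly random $\nu$ and any $\ybs$, we have $\Ebb|\psi_\nu(\ybs)|^2\le(\max R)^d$, where $\max R<1$. As in Proposition~\ref{prop:lower}, $\Gamma^2M(s,\Gamma)\ge(\max R)^{-d}$.

\subsection{The quasi-polynomial case}
Fix $x_0\in P$. After multiplying by unimodular constants we may assume $\psi_i(x_0)=1$ for all $i$. Then $\pi_Ja$ is the coefficient array obtained by setting $y_j=x_0$ outside $J$. Take all points with at most $k=\lfloor\log_2s\rfloor$ coordinates in $X_0$ and the others equal to $x_0$. There are at most $(e(n+1)d/k)^k$ of them. By Theorem~\ref{thm:marginal} they are norming with constant $C^ks^{4r(s,d)+2}$. Since $r(s,d)\le C\ln(d/\ln s)$, the upper bound follows.

For the lower bound, let $\chi$ be a combination of the $\psi_i$ which vanishes on $P$ and has $\max_X|\chi|=1$. In particular $P\ne X$, so the analytic function $1-R$ has finitely many zeros in $X$, each of finite order. Hence $|\chi|^{2\ell}\le B(1-R)$ on $X$ for some integer $\ell\ge1$ and some $B>0$. Let $J$ be a uniformly random subset of $[d]$ of size $k'=\lfloor\log_{n+1}s\rfloor$, and let the $\nu_j$ be independent and uniform. The function
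\[
g=\prod_{j\in J}\chi(y_j)\prod_{j\notin J}\psi_{\nu_j}(y_j)
\]
is $s$-sparse with $\|g\|_\infty=1$, and
\[
\Ebb|g(\ybs)|^{2\ell}\le\binom d{k'}^{-1}B^{k'}\sum_{|J|=k'}\prod_{j\in J}(1-R(y_j))\prod_{j\notin J}R(y_j)\le\Big(\frac{Bk'}d\Big)^{k'} .
\]
Thus $\Gamma^{2\ell}M(s,\Gamma)\ge(d/(Bk'))^{k'}$, which gives the claim for $s\ge C$ and $d\ge C\ln s$.

\subsection{The polynomial case}
Now we can choose $X_0\subset P$. Let $g=\sum a_\mu\psi_\mu$ be $s$-sparse with $|a_\nu|=\|a\|_\infty=1$. We show that for $\ybs$ uniform on $X_0^d$,
\begin{equation}\label{eq:reverse}
\Ebb|g(\ybs)|^2\ge s^{-C}.
\end{equation}
This is an analogue of the reverse Bonami--Beckner inequalities of~\cite{LZ,DST}, from which we borrow the separation into near and far indices.

The Gram matrix of the $\psi_i$ for the uniform measure on $X_0$ is positive definite with unit diagonal. It can therefore be written as $qI+(1-q)G$, where $0<q<1$ and $G$ is the Gram matrix of unit vectors $v_0,\dots,v_n$. Put $\mathbf a_\mu=a_\mu v_{\mu_1}\otimes\dots\otimes v_{\mu_d}$. If $J$ contains each coordinate independently with probability $q$, then expanding the squares gives
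\[
\Ebb|g(\ybs)|^2=\Ebb\|\pi_J\mathbf a\|_2^2\ge s^{-1}\Ebb\|\pi_J\mathbf a\|_1^2 .
\]
Write $J=J_1\cup J_2$ with independent sets of density $q'=1-\sqrt{1-q}$, and let $\Delta=\ln(2s)/q'$. With probability at least $1/2$, every index in the support at distance more than $\Delta$ from $\nu$ differs from $\nu$ on $J_1$. On this event, apply Theorem~\ref{thm:marginal} to the numbers $\langle\mathbf a_\mu,\mathbf a_\nu\rangle$, restricted to the indices which agree with $\nu$ on $J_1$. Since $r(s,2\Delta)\le C$, there is a set $I$ with $|I|\le\log_2s$ and $\|\pi_{J_1\cup I}\mathbf a\|_1\ge s^{-C}$. We have $I\subset J_2$ with probability at least $(q')^{\log_2s}$, and $\|\pi_J\mathbf a\|_1$ is nondecreasing in $J$. This proves~\eqref{eq:reverse}.

The $(n+1)^{2d}$ products $\psi_\mu\overline{\psi_{\mu'}}$ have modulus $1$ on $X_0^d$. By Hoeffding's inequality there are $O(s^{2C+4}d)$ points on which all their averages are within $s^{-C-2}/2$ of their expectations. For every $g$ as above, the average of $|g|^2$ over these points is then at least $s^{-C}/2$, while $\|g\|_\infty\le s$. \qed

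\end{document}
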